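\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\emp}{\varnothing}
\DeclareMathOperator{\tr}{tr}

\title{Revisiting real vector search: the tradeoff between time and memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the real vector search problem, a learner must find the one real vector among a few random vectors in $\mathbb{C}^{2^n}$. Cotler, Huang and McClean showed that this takes constant time with sample and query (SQ) access, and time $\Omega(2^{n/2})$ with quantum state inputs. As a bound on the number of copies, the latter is known to be optimal when memory is unlimited. We prove that a quantum algorithm with $S\ge n$ qubits of total memory needs $\Omega\big(2^{n/2}+(2^n/S)^{2/3}\big)$ copies. With polynomially many qubits, the separation from SQ access therefore grows from $2^{n/2}$ to $2^{2n/3}/\mathrm{poly}(n)$. We also give an algorithm which matches the bound within a factor $O(n^{2/3})$ for every $S$ above a constant multiple of $n$. In particular, $O(n)$ qubits and $O(2^{2n/3})$ copies suffice, whereas an algorithm which keeps only polynomially many classical bits of measurement data needs $2^n/\mathrm{poly}(n)$ copies.
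\end{abstract}

\section{Introduction}

Many quantum machine learning algorithms receive a vector $x\in\mathbb{C}^d$, $d=2^n$, as copies of the state $\ket{x}=\sum_a x_a\ket{a}$. Work on dequantization~\cite{tang} compares them with classical algorithms that have sample and query (SQ) access to $x$. Cotler, Huang and McClean~\cite{chm} showed that SQ access can be by far the stronger input. Their main example is the \emph{real vector search problem}, which takes constant time with SQ access but requires $\Omega(\sqrt d)$ copies of the quantum states.

Since then, the number of copies has been determined precisely. Haug, Bharti and Koh~\cite{hbk} proved an $\Omega(\sqrt d)$ bound for testing imaginarity. Schatzki~\cite{schatzki} and Nemoz, All\'eaume and Brown~\cite{nab} analyzed the trace distance between $N$ copies of a real and of a complex random state. The latter work computes it exactly, and shows that it tends to $1-e^{-c^2/2}$ when $N\sim c\sqrt d$. Tang, Wright and Zhandry~\cite{twz} transferred the copy bound to an $\Omega(d^{1/4})$ bound on queries to a state preparation unitary and its inverse. So an argument which allows arbitrary measurements on all the copies cannot give a larger separation.

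A natural question is whether a machine of reasonable size can come close to $\sqrt d$ copies. Lower bounds which limit quantum memory but leave classical memory free, such as~\cite{cchl,as}, do not address this. With free classical memory one can measure in the standard basis and count collisions, whose probability is $3/(d+2)$ for a real random state and $2/(d+1)$ for a complex one. Tradeoffs involving \emph{total} memory are known for classical distribution testing~\cite{dgkr,sos}. Very recently, Ding et al.~\cite{ding} proved one for quantum collision finding in the query model. We know of none for the real vector search problem.

In this paper we determine that tradeoff up to a factor polynomial in $n$. Let $N(S)$ be the number of copies needed by a quantum algorithm with $S$ qubits of total memory. For all $S$ above a constant multiple of $n$, we prove
\begin{equation}\label{eq:main}
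\Omega\Big(\sqrt d+(d/S)^{2/3}\Big)\;\le\; N(S)\;\le\; O\Big(\sqrt d+(nd/S)^{2/3}\Big).
\end{equation}
The lower bound allows arbitrary channels between successive copies. It contains the theorem of~\cite{chm}, and is stronger whenever $S=o(2^{n/4})$. With $\mathrm{poly}(n)$ qubits, the time complexity of the problem is $2^{2n/3}$ up to polynomial factors. Attaining $O(2^{n/2})$ copies requires $\Omega(2^{n/4})$ qubits, and $O(n2^{n/4})$ qubits are enough.

We first review the problem and define the memory model. As a warm-up we treat classical memory. We then prove the lower bound for quantum memory, give the matching algorithm, and end with a discussion.

\section{A brief review on real vector search}

We begin with the problem of~\cite{chm}. By a real or complex random state we mean a uniformly random unit vector in $\mathbb{R}^d$ or $\mathbb{C}^d$.

\begin{definition}[Real vector search problem]
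Let $C\ge2$ be a constant and let $k^*$ be uniform in $\{1,\dots,C\}$. Given $k^*$, the vectors $x_1,\dots,x_C$ are independent, $x_{k^*}$ is a real random state, and the others are complex random states. An algorithm solves the problem if it outputs $k^*$ with probability at least $0.9$.
\end{definition}

SQ access allows one to read any entry of a vector to arbitrary precision at unit cost. Reading the first entry of each $x_j$ thus solves the problem in constant time~\cite{chm}. For quantum state inputs we use the following model.

\begin{definition}[Algorithms with bounded memory]
An $(N,S)$-algorithm has a memory of $S$ qubits in a fixed initial state. In step $t=1,\dots,N$ it receives a fresh copy of $\ket{x_1}\otimes\cdots\otimes\ket{x_C}$, and applies a channel $\mathcal{E}_t$ from the memory and this copy to the memory. It then measures the memory to obtain its output. The algorithm has \emph{classical memory} if every output of every $\mathcal{E}_t$, and the initial state, is diagonal in the standard basis.
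\end{definition}

The channels are arbitrary and may depend on $t$. Stored classical bits count towards $S$. As in~\cite{chm}, each copy costs one unit of time, so a lower bound on $N$ is a lower bound on time.

An \emph{$(N,S)$-test} is defined in the same way, except that it receives copies of a single state $\ket\psi$ and either accepts or rejects. Its \emph{advantage} is the absolute difference between its acceptance probabilities on a real and on a complex random state.

\begin{lemma}[From search to testing]\label{lem:reduction}
If an $(N,S)$-algorithm outputs $k^*$ with probability $p$, then some $(N,S)$-test has advantage at least $p-1/C$. If the algorithm has classical memory, so does the test.
\end{lemma}
\begin{proof}
Let $p_j$ be the probability of output $j$ when $k^*=j$, and let $q_j$ be its probability when all $C$ vectors are complex random states. The $p_j$ average to $p$ and the $q_j$ average to $1/C$, so $p_j-q_j\ge p-1/C$ for some $j$. Fix values of the vectors other than $x_j$ for which the gap is at least as large, and build them into the channels. Accept when the output is $j$.
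\end{proof}

Our lower bounds apply to every constant success probability above $1/C$. Hence they also apply if the goal is to output the state $\ket{x_{k^*}}$ with fidelity $0.9$, because a swap test of that state against $\ket{x_1}$ gives a constant advantage in guessing $k^*$.

\section{A warm-up with classical memory}

Classical algorithms with access to measurement data were proposed in~\cite{chm} as a benchmark for quantum algorithms. When their memory is bounded, they can be handled by the relative entropy argument used for classical streams~\cite{dgkr,sos}.

\begin{proposition}\label{prop:classical}
An $(N,S)$-algorithm with classical memory needs $N=\Omega(d/(nS))$ to solve the real vector search problem.
\end{proposition}
\begin{proof}
Fix a test with classical memory, and let $\psi$ be either a real or a complex random state. Let $P_t$ be the distribution of the memory after $t$ steps. Let $P^0_t$ be its distribution when every copy is replaced by $I/d$. Write $\rho_y$ for the expectation of $\ket\psi\bra\psi$ given that the memory equals $y$ after $t$ steps. Data processing gives
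\[
D(P_{t+1}\|P^0_{t+1})\le D(P_t\|P^0_t)+\E_{y\sim P_t}\,D(\rho_y\|I/d).
\]
If $u_1,\dots,u_d$ are the eigenvalues of $d\rho_y$, then $D(\rho_y\|I/d)=\frac1d\sum_a(u_a\ln u_a-u_a+1)$.

Multiply $\psi$ by an independent radius to make it a standard Gaussian vector. Given $y$, this vector has second moment matrix $d\rho_y$. Gaussians maximize entropy for given second moments. So the relative entropy of the posterior of $\psi$ from its prior is at least $\frac12\sum_a(u_a-1-\ln u_a)$. Its average over $y$ is the mutual information between $\psi$ and the memory, which is at most $S\ln2$.

For $0<u\le d$ we have $u\ln u-u+1\le(1+\ln d)(u-1-\ln u)$, as one sees by comparing derivatives on each side of $u=1$. Hence $D(P_N\|P_N^0)=O(nSN/d)$ for both ensembles. By Pinsker's inequality the advantage is $O(\sqrt{nSN/d})$, and Lemma~\ref{lem:reduction} finishes the proof.
\end{proof}

This proof compares both ensembles with a stream of maximally mixed states. A quantum memory of $n$ qubits tells either ensemble from that stream by a single swap test. We therefore have to compare the real and complex ensembles directly.

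\section{A stronger separation for the real vector search problem}

Our main result is the following.

\begin{theorem}\label{thm:lower}
Let $S\ge n$. Every $(N,S)$-algorithm outputs $k^*$ with probability at most
\[
\frac1C+O\!\left(\frac{\min\{N,\;N^{3/4}S^{1/2}\}}{\sqrt d}\right).
\]
Hence solving the real vector search problem with $S$ qubits requires $\Omega\big(2^{n/2}+(2^n/S)^{2/3}\big)$ copies and time.
\end{theorem}

The proof replaces the copies by coherent states, and interpolates between a complex and a real Gaussian amplitude. The derivative of the acceptance probability is then a sum over pairs of steps. We cut the stream into blocks, and treat pairs inside a block separately from pairs in different blocks. Such time segmentation goes back to Borodin and Cook~\cite{bc}, and Ding et al.~\cite{ding} use the same division of pairs for collision finding.

The main work is to bound the contribution of two adjacent blocks. We use a fact familiar from quantum illumination~\cite{tan}: two modes with mean photon number $s\ll1$ can have quadrature correlations of order $\sqrt s$, whereas mixtures of coherent states only reach order $s$. We combine it with an analytic continuation, in which the memory enters only through the logarithm of its dimension.

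\paragraph{Notation.}
Identify $z\in\mathbb{C}^d$ with $(\mathrm{Re}\,z,\mathrm{Im}\,z)\in\mathbb{R}^{2d}$. A dot denotes the standard bilinear form. Put $J=\mathrm{diag}(I_d,-I_d)$ and
\[
\Gamma=\tfrac12(I+\tau J),\qquad \tau\in[0,1].
\]
We write $\E_\tau$ for the expectation over a centered Gaussian $z$ with covariance $\Gamma$. For $\tau=0$ the vector $z/|z|$ is a complex random state, and for $\tau=1$ it is a real random state. In both cases it is independent of $|z|$.

Let $\mathcal{F}$ be the Fock space of $d$ modes. Let $\hat r$ be the vector of its $2d$ quadratures $(a+a^\dagger)/2$ and $(a-a^\dagger)/2i$. The coherent state $\ket{\alpha}_{\rm c}$ has mean $\alpha$ and covariance $I/4$. For the next three lemmas, fix $\tau\in[0,1]$ and $0<s\le2^{-12}$, and put
\[
\Lambda=\frac1{4\sqrt s}\ge16 .
\]
The \emph{symbol} of a bounded operator $X$ on $\mathcal{F}$ is its expectation $f_X(z)$ in the state $\ket{\sqrt s\,z}_{\rm c}$. Symbols are smooth. Each of their derivatives is bounded by a constant times $\norm X$, uniformly in $z$, because a displacement moves any point to the origin. For $\xi\in\mathbb{R}^{2d}$, the operator
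\[
W_\xi=e^{|\xi|^2/8s}\exp\big(i\,\xi\cdot\hat r/\sqrt s\big)
\]
has symbol $e^{i\xi\cdot z}$. A \emph{contraction} is an operator of norm at most one.

\begin{lemma}[Correlated blocks]\label{lem:gaussian}
Let $\mu\in\mathbb{R}^{2d}$, $\nu\in[0,1]$, and let $\lambda$ be real with $|\lambda|\le\Lambda\sqrt\nu$. There is a density operator $\omega(\mu,\nu,\lambda)$ on $\mathcal{F}\otimes\mathcal{F}$ such that
\begin{equation}\label{eq:char}
\tr\big[(W_\xi\otimes W_\zeta)\,\omega(\mu,\nu,\lambda)\big]
=\exp\Big(i(\xi+\zeta)\cdot\mu-\frac\nu2(\xi\cdot\Gamma\xi+\zeta\cdot\Gamma\zeta)-\lambda\,\xi\cdot J\zeta\Big).
\end{equation}
\end{lemma}
\begin{proof}
We need a Gaussian state with mean $\sqrt s\,(\mu,\mu)$ and covariance
\[
\frac I4+s\begin{pmatrix}\nu\Gamma&\lambda J\\ \lambda J&\nu\Gamma\end{pmatrix}.
\]
Apply a balanced beam splitter to each pair of corresponding modes. This makes the covariance diagonal. In units of the vacuum variance, the two quadratures of each resulting mode have variances $u\pm b$ and $v\mp b$, where
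\[
u=1+2s\nu(1+\tau),\qquad v=1+2s\nu(1-\tau),\qquad b=4s\lambda .
\]
Any two positive variances with product at least one are realized by a squeezed thermal state~\cite{weedbrook}. Here $b^2\le s\nu\le1/4$, so the variances are positive, and
\[
(u\pm b)(v\mp b)\ge uv-b^2-|b|(u-v)\ge1+4s\nu-s\nu-2s\nu\ge1 .
\]
A displacement supplies the mean.
\end{proof}

For real $\theta$ we can therefore define the states
\[
\omega_{\theta,z}=\omega\big(z\cos\theta,\ \sin^2\theta,\ \tfrac12\Lambda\sin\theta\big).
\]
At $\theta=0$, both blocks are in the state $\ket{\sqrt s\,z}_{\rm c}$. The next lemma shows that, after averaging over $z$, expectations of product operators stay bounded even for complex $\theta$.

\begin{lemma}[Analytic continuation]\label{lem:analytic}
Let $X,Y$ be contractions on $\mathcal{F}$, and let $c(z)$ be measurable with $|c(z)|\le1$. Then
\[
h(\theta)=\E_\tau\Big[c(z)\tr\big[(X\otimes Y)\,\omega_{\theta,z}\big]\Big]
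\]
extends analytically to the strip $|\mathrm{Im}\,\theta|<1$ and satisfies $|h|\le1$ there. Moreover,
\begin{equation}\label{eq:hprime}
h'(0)=\tfrac12\Lambda\;\E_\tau\big[c(z)\,\nabla f_X(z)\cdot J\nabla f_Y(z)\big].
\end{equation}
\end{lemma}
\begin{proof}
Suppose first that $X=\sum_\xi a_\xi W_\xi$ and $Y=\sum_\zeta b_\zeta W_\zeta$ are finite sums. For a real positive semidefinite matrix $M$, define
\[
Q_X(M)=\sum_{\xi,\xi'}a_\xi\overline{a_{\xi'}}\,
e^{-(\xi\cdot\Gamma\xi+\xi'\cdot\Gamma\xi')/2+\xi\cdot M\xi'}
=\sum_{j\ge0}\frac{\langle v_j,M^{\otimes j}v_j\rangle}{j!},
\]
where $v_j=\sum_\xi a_\xi e^{-\xi\cdot\Gamma\xi/2}\xi^{\otimes j}$. The second expression shows that $Q_X$ is nonnegative and monotone in $M$.

Let $\overline X$ be the complex conjugate of $X$ in the Fock basis. It is a contraction, and $\overline{W_\xi}=W_{-J\xi}$. Since $J\Gamma J=\Gamma$, Eq.~\eqref{eq:char} gives
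$Q_X(\Lambda I)=\tr[(X\otimes\overline X)\,\omega(0,1,\Lambda)]\le1$. Therefore
\begin{equation}\label{eq:Q}
Q_X(M)\le1\qquad\text{whenever }0\le M\le\Lambda I,
\end{equation}
and the same holds for $Y$.

Now put $\gamma=\cos\theta$ and $\lambda=\frac12\Lambda\sin\theta$. By Eq.~\eqref{eq:char},
\[
h(\theta)=\E_\tau\Big[c(z)\sum_{\xi,\zeta}a_\xi b_\zeta\,
e^{i\gamma(\xi+\zeta)\cdot z-(1-\gamma^2)(\xi\cdot\Gamma\xi+\zeta\cdot\Gamma\zeta)/2-\lambda\xi\cdot J\zeta}\Big].
\]
The right side is an entire function of $\theta$, and differentiating it at zero gives Eq.~\eqref{eq:hprime}. Expanding $e^{-\lambda\xi\cdot J\zeta}$, we find
\[
h(\theta)=\E_\tau\Big[c(z)\sum_{j\ge0}\frac{(-\lambda)^j}{j!}\,F_j^X(z)\cdot J^{\otimes j}F_j^Y(z)\Big],
\qquad
F_j^X(z)=\sum_\xi a_\xi\, e^{i\gamma\xi\cdot z-(1-\gamma^2)\xi\cdot\Gamma\xi/2}\,\xi^{\otimes j},
\]
with $F_j^Y$ defined likewise. For complex $\gamma$ we have
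\[
\E_\tau\, e^{i(\gamma\xi-\bar\gamma\xi')\cdot z}
=\exp\Big(-\tfrac12\gamma^2\,\xi\cdot\Gamma\xi-\tfrac12\bar\gamma^2\,\xi'\cdot\Gamma\xi'+|\gamma|^2\,\xi\cdot\Gamma\xi'\Big).
\]
In $\E_\tau\norm{F_j^X}^2$ the terms with $\gamma^2$ and $\bar\gamma^2$ therefore cancel, and
\[
\E_\tau\sum_{j\ge0}\frac{|\lambda|^j}{j!}\norm{F_j^X(z)}^2=Q_X(M),\qquad M=|\gamma|^2\Gamma+|\lambda|I .
\]
Cauchy--Schwarz gives $|h(\theta)|^2\le Q_X(M)Q_Y(M)$. On the strip, $|\gamma|^2\le\cosh^21<2.4$ and $|\lambda|\le\frac12\Lambda\cosh1<0.78\Lambda$. Since $\Gamma\le I$ and $\Lambda\ge16$, we have $M\le\Lambda I$. So Eq.~\eqref{eq:Q} gives $|h(\theta)|\le1$.

Finally, let $X,Y$ be arbitrary contractions. The finite sums above form a unital $*$-algebra acting irreducibly on the separable space $\mathcal{F}$. By the Kaplansky density theorem, $X$ and $Y$ are strong limits of sequences $X_l,Y_l$ of contractions from this algebra. By dominated convergence, the corresponding functions $h_l$ converge to $h$ on the real axis. They are bounded by one on the strip, so by Vitali's theorem they converge there locally uniformly, together with their derivatives. The gradients of $f_{X_l}$ and $f_{Y_l}$ are uniformly bounded and converge pointwise to those of $f_X$ and $f_Y$. Hence Eq.~\eqref{eq:hprime} also passes to the limit.
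\end{proof}

\begin{lemma}[Two block bound]\label{lem:blocks}
Let $Z(z)=\sum_{i=1}^r c_i(z)\,X_i\otimes Y_i$ with $r\ge3$. Suppose that the $X_i$ and $Y_i$ are contractions, that the $c_i$ are measurable with $|c_i|\le1$, and that $\norm{Z(z)}\le1$ for every $z$. Then
\[
\Big|\E_\tau\sum_{i=1}^r c_i(z)\,\nabla f_{X_i}(z)\cdot J\nabla f_{Y_i}(z)\Big|\le8e\sqrt s\,\ln r .
\]
\end{lemma}
\begin{proof}
Let $H(\theta)=\E_\tau\tr[Z(z)\,\omega_{\theta,z}]$. For real $\theta$ we have $|H(\theta)|\le1$, because $\omega_{\theta,z}$ is a state. By Lemma~\ref{lem:analytic}, $H$ is analytic and bounded by $r$ on the strip $|\mathrm{Im}\,\theta|<1$. The three lines theorem gives $|H(\theta)|\le r^{|\mathrm{Im}\,\theta|}$. Cauchy's estimate on the circle of radius $1/\ln r$ then gives $|H'(0)|\le e\ln r$. The claim follows from Eq.~\eqref{eq:hprime} and $2/\Lambda=8\sqrt s$.
\end{proof}

We can now prove the main theorem.

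\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:reduction}, it suffices to bound the advantage of an $(N,S)$-test. We may assume that $d$ is large and that $1\le N\le d^{2/3}$, as the bound is otherwise trivial. Let $T$ be the power of two in $[3N,6N)$. Then $T/d\le2^{-12}$.

\medskip\noindent\emph{Step 1: interpolation.}
Consider a \emph{coherent test}. It has $T$ steps, receives $\ket{z/\sqrt d}_{\rm c}$ in each step, and has a memory of dimension $D=2^{2S}$. Let $F(z)$ be its acceptance probability. We will prove
\begin{equation}\label{eq:coherent}
|\E_1F-\E_0F|\le\Delta,\qquad \Delta=O\big(\min\{T,\,T^{3/4}S^{1/2}\}/\sqrt d\big).
\end{equation}
Gaussian integration by parts gives
\begin{equation}\label{eq:interp}
\frac{\mathrm d}{\mathrm d\tau}\E_\tau F=\frac14\,\E_\tau\big[\nabla\cdot J\nabla F\big].
\end{equation}
Fix a power of two $m_0\le T$. Cut the steps into consecutive blocks of length $m_0$, and make these blocks the leaves of a balanced binary tree. Give each leaf its own amplitude in place of $z$. For a node $A$, let $\nabla_A$ be the sum of the gradients with respect to the leaves below $A$. Grouping pairs of leaves by their lowest common ancestor, we get
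\begin{equation}\label{eq:split}
\nabla\cdot J\nabla F=\sum_{\text{leaves }A}\nabla_A\cdot J\nabla_AF
+2\sum_{\text{siblings }(L,R)}\nabla_L\cdot J\nabla_RF ,
\end{equation}
where all amplitudes are set to $z$ after differentiating. We will use that $m$ copies of $\ket{z/\sqrt d}_{\rm c}$ are the image of $\ket{\sqrt{m/d}\,z}_{\rm c}$ under a fixed isometry, given by a network of beam splitters.

\medskip\noindent\emph{Step 2: pairs inside a leaf.}
By this isometry, $F$ is the expectation of an operator $0\le M\le I$ in a coherent state $\ket\alpha_{\rm c}$ of $dT/m_0$ modes. Here $\alpha$ is $\sqrt{m_0/d}$ times the list of leaf amplitudes. In terms of Wirtinger derivatives, the first sum in Eq.~\eqref{eq:split} is
\[
\frac{2m_0}d\sum_b\big(\partial_{\alpha_b}^2+\partial_{\bar\alpha_b}^2\big)F
=\frac{4\sqrt2\,m_0}d\;\mathrm{Re}\sum_b\bra0M'\ket{2_b}.
\]
Here $M'$ is $M$ conjugated by the displacement that takes $\alpha$ to zero, and $\ket{2_b}$ has two photons in mode $b$ and none elsewhere. The vectors $\ket{2_b}$ are orthonormal. So the absolute value is at most
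\begin{equation}\label{eq:leaves}
\frac{4\sqrt2\,m_0}d\sqrt{dT/m_0}=4\sqrt2\,\sqrt{Tm_0/d}.
\end{equation}

\medskip\noindent\emph{Step 3: pairs in sibling blocks.}
Let $L,R$ be siblings of $m$ steps each, with $L$ first, and put $s=m/d$. Give them amplitudes $z_L,z_R$, and give all other steps amplitude $z$. Let $\rho(z)$ be the memory state before $L$. Let $0\le A(z)\le I$ be the operator on the memory after $R$ which gives the probability of eventual acceptance. Each block acts as a fixed channel from the memory and $\mathcal{F}$ to the memory. Call these channels $\mathcal{E}_L$ and $\mathcal{E}_R$.

Let $e_1,\dots,e_{D^2}$ be the matrix units of the memory. Define operators $X_{ji},Y_{kj}$ on $\mathcal{F}$ by
\[
\tr[X_{ji}\sigma]=\tr\big[e_j^\dagger\,\mathcal{E}_L(e_i\otimes\sigma)\big],\qquad
\tr[Y_{kj}\sigma]=\tr\big[e_k^\dagger\,\mathcal{E}_R(e_j\otimes\sigma)\big].
\]
They do not depend on $z$. They are contractions, since channels do not increase the trace norm. Consider
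\[
Z(z)=\sum_{i,j,k}\tr\big[e_i^\dagger\rho(z)\big]\,\tr\big[A(z)e_k\big]\;X_{ji}\otimes Y_{kj}.
\]
Its expectation in any joint state of the two blocks is the probability that the test accepts when given that state in $L$ and $R$. Hence $0\le Z(z)\le I$. The sum has $D^6$ terms, and each coefficient has absolute value at most one. The function $F$ is obtained from it by replacing $X_{ji}\otimes Y_{kj}$ with $f_{X_{ji}}(z_L)f_{Y_{kj}}(z_R)$. So Lemma~\ref{lem:blocks} gives
\[
\big|\E_\tau[\nabla_L\cdot J\nabla_RF]\big|=O\big(S\sqrt{m/d}\big).
\]
There are $T/2m$ sibling pairs for each $m=m_0,2m_0,\dots,T/2$. Summing the geometric series and using Eqs.~\eqref{eq:interp}--\eqref{eq:leaves}, we obtain
\[
|\E_1F-\E_0F|=O\left(\sqrt{\frac{Tm_0}d}+\frac{TS}{\sqrt{m_0d}}\right),
\]
where the second term is absent if $m_0=T$. The choice $m_0=T$ gives $O(T/\sqrt d)$, which proves Eq.~\eqref{eq:coherent} when $S\ge\sqrt T$. When $S<\sqrt T$, take $m_0$ to be the least power of two with $m_0\ge S\sqrt T$. Then $m_0\le T$, and both terms are $O(T^{3/4}S^{1/2}/\sqrt d)$. This proves Eq.~\eqref{eq:coherent}.

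\medskip\noindent\emph{Step 4: from coherent states to copies.}
Given an $(N,S)$-test, build a coherent test as follows. In each step, measure the total photon number. If it is $j\ge1$, the resulting state is $\ket\psi^{\otimes j}$ with $\psi=z/|z|$. In that case pass one copy to the given test, unless it has already received $N$ copies. Accept if it receives $N$ copies and accepts. Counting the copies takes at most $n\le S$ extra qubits.

Let $p_0,p_1$ be the acceptance probabilities of the given test on complex and real random states. Let $q_\tau$ be the probability that at least $N$ steps contain a photon. This event depends on $z$ only through $|z|$. So the coherent test accepts with probability $q_\tau p_\tau$ for $\tau=0,1$. Apply Eq.~\eqref{eq:coherent} to this test, and to the test that only counts. This gives $|q_1p_1-q_0p_0|\le\Delta$ and $|q_1-q_0|\le\Delta$, so $q_0|p_1-p_0|\le2\Delta$.

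For $\tau=0$, Chebyshev's inequality gives $|z|^2\ge d/2$ with probability at least $1/2$. Given such a $z$, the steps independently contain a photon with probability at least $1-e^{-1/2}>1/3$. Since $T\ge3N$, the median number of such steps is at least $N$. Thus $q_0\ge1/4$ and $|p_1-p_0|\le8\Delta$.
\end{proof}

\section{A matching quantum algorithm}

Proposition~\ref{prop:classical} might suggest that the true tradeoff is about $d/S$, and that the exponent $2/3$ is a loss in our proof. In fact, quantum memory attains this exponent. For a unit vector $\psi$, write
\[
\kappa=\sum_a\psi_a^2 .
\]
A real state has $\kappa=1$, whereas a complex random state has $\E|\kappa|^2=2/(d+1)$.

\begin{theorem}\label{thm:upper}
For every constant $\delta>0$ there is a constant $c>0$ with the following property. For each integer $1\le\ell\le cd^{1/4}$, there is a test using $O(n\ell)$ qubits and $O((d/\ell)^{2/3})$ copies which, on every $\ket\psi$, accepts with probability within $\delta$ of $\sin^2(\pi|\kappa|/2)$. It can be implemented with $\mathrm{poly}(n,\ell)$ gates per copy.
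\end{theorem}

Running this test on each of $x_1,\dots,x_C$ with $\delta=1/(20C)$ solves the search problem for large $n$. Taking $\ell=\Theta(\min\{S/n,\,d^{1/4}\})$ gives the upper bound in Eq.~\eqref{eq:main}.

The test repeatedly creates, with small amplitude, the entangled state $\ket\Phi=d^{-1/2}\sum_a\ket a\ket a$. This state has a component $\bar\kappa/\sqrt d$ along $\ket\psi\ket\psi$, which is the signal. The rest of $\ket\Phi$ is noise. We accumulate the signal in the height of a stack of copies of $\ket\psi$, and periodically correct the effect of the noise on that height. This is in the spirit of error correction in quantum metrology~\cite{zzpj}. Using a ladder as a reusable phase reference is an idea of {\AA}berg~\cite{aberg}. Superposing the presence and absence of $\ket\psi$ by means of a supply of copies appears in~\cite{gz,twz}.

We use one known subroutine, density matrix exponentiation~\cite{lmr,kimmel}. It implements $e^{-it\sigma}$ to diamond norm error $\epsilon'$ from $O(t^2/\epsilon')$ copies of a state $\sigma$. The copies are used one at a time, each in a single partial swap. Taking $\sigma=\ket1\bra1\otimes\ket\psi\bra\psi$ and $t=\pi$ gives a controlled reflection. Hence the projector $\ket\psi\bra\psi$ can be measured to error $\epsilon'$ with $O(1/\epsilon')$ copies and $O(n)$ qubits.

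\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\epsilon>0$ be a small constant, chosen at the end in terms of $\delta$. Put
\[
m=\lceil(\ell^2d)^{1/3}\rceil,\qquad \beta=\frac\epsilon{\sqrt m},\qquad
\eta=\frac{m\ell\beta}{\sqrt d},\qquad R=\lceil2\pi/\eta\rceil .
\]
Then $m\ge\ell$ and $\eta=\Theta(\epsilon(\ell^4/d)^{1/3})$. We choose $c$ so that $\eta\le\epsilon^2$. In the error estimates below, the implied constants are absolute.

\medskip\noindent\emph{Step 1: the test.}
A \emph{cell} is a register $\mathbb{C}\ket\emp\oplus\mathbb{C}^d$. It is \emph{empty} in the first summand and \emph{occupied} in the second. Let $P$ project onto the vectors of $\mathbb{C}^d$ orthogonal to $\psi$, and let $\ket+=(\ket\emp+\ket\psi)/\sqrt2$.

The \emph{stack} consists of $5\ell+3$ cells. In its state $\ket h$ of height $h$, the first $h$ cells contain $\ket\psi$ and the others are empty. Pushing a copy and popping a copy into an empty cell are cyclic shifts of cells, so they can be done coherently without knowing $\psi$. Write $U\ket h=\ket{h+1}$.

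To \emph{load} an empty cell, prepare a qubit in $(\ket0+\ket1)/\sqrt2$, pop into the cell controlled on that qubit, and reset the qubit using the occupancy of the cell. This applies the isometry $(\ket\emp+\ket\psi U^{-1})/\sqrt2$.

The test has $\ell$ \emph{work cells}, labeled $1,\dots,\ell$, and a \emph{probe cell}, labeled $0$. Define
\[
B=\sum_{i=1}^\ell\big(\ket\Phi\bra{\emp,\emp}\big)_{0i},\qquad G=\exp\big(\beta(B-B^\dagger)\big).
\]
Begin with a stack of height $h_0=3\ell$, and perform $R$ rounds of the following form.
\begin{enumerate}
\item[(a)] Push $\ell$ fresh copies, and load each work cell.
\item[(b)] Repeat $m$ times: push a fresh copy, load a new probe cell, and apply $G$. Controlled on the probe being empty, pop one copy into a scrap cell. Discard the probe and the scrap cell.
\item[(c)] Measure each work cell with the projectors $\ket\psi\bra\psi$, $\ket\emp\bra\emp$ and $P$. For these three outcomes, pop and discard zero, one and two copies, respectively. Then replace the work cell by an empty one.
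\item[(d)] Measure whether the height lies in $\{h_0,h_0+2\}$, and reject if it does not.
\end{enumerate}
After the last round, measure the height and accept if it is $h_0+2$. For now we assume that the measurements in (c) are exact.

The stack never overflows or underflows. If a round starts at height $h$, the height after (a) lies in $[h,h+\ell]$. An iteration of (b) changes the height and the number of occupied work cells by the same amount. So the height stays in $[h-\ell,h+2\ell+1]$ during (b). Part (c) lowers it by at most $2\ell$. We may therefore treat $U$ as the unitary shift on $\ell^2(\mathbb{Z})$.

\medskip\noindent\emph{Step 2: the noise leaves the stack unchanged.}
Define the following unitaries on the stack and one cell:
\[
V=U^{-1}\ket\emp\bra\emp+\ket\psi\bra\psi+P,\qquad
E=\ket\emp\bra\emp+U\ket\psi\bra\psi+U^{-1}P .
\]
In (b), the push and the load together apply $V^{-1}\ket+$, and the controlled pop applies $V$. The scrap cell only records whether the discarded probe is empty, so it can be ignored. In (a), loading a work cell applies $E^{-1}\ket+$. Since that cell is discarded after its measurement, one push from (a) and its treatment in (c) together amount to applying $E$ and tracing out the cell.

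Thus (a)--(c) act on the stack as if all cells started in $\ket+$ and were finally traced out, with each $G$ conjugated by $V_0E_1\cdots E_\ell$. To compute this conjugation, split
\[
\ket\Phi=\ket{\Phi_0}+\ket{\Phi_1},\qquad
\ket{\Phi_0}=(I\otimes P)\ket\Phi,\qquad
\ket{\Phi_1}=d^{-1/2}\ket{\bar\psi}\ket\psi,
\]
and split $B=B_0+B_1$ accordingly. The empty probe in the bra contributes a factor $U$. The work cell in the ket contributes $U^{-1}$ for $\Phi_0$ and $U$ for $\Phi_1$. Hence $G$ is replaced by
\begin{equation}\label{eq:conj}
\exp\Big(A+\beta\big(U^2B_1-U^{-2}B_1^\dagger\big)\Big),\qquad A=\beta(B_0-B_0^\dagger).
\end{equation}
The operator $A$ does not act on the stack.

Since $\norm{B_1}\le\ell/\sqrt d$, the norms of the second term in Eq.~\eqref{eq:conj} add up to at most $2\eta$ over a round. We expand in this term by Duhamel's formula. Let $\ket{\Omega_{t,u}}$ be the state of all the cells when they evolve under $A$ alone, after $t-1$ iterations and a fraction $u$ of iteration $t$. After the cells are traced out, a state $\rho$ of the stack has become
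\begin{equation}\label{eq:round}
\rho+\big[\alpha U^2-\bar\alpha U^{-2},\,\rho\big]+O(\eta^2),\qquad
\alpha=\beta\sum_{t=1}^m\int_0^1\bra{\Omega_{t,u}}B_1\ket{\Omega_{t,u}}\,\mathrm du .
\end{equation}
The error is in trace norm, and in the $t$-th term $B_1$ acts on the $t$-th probe.

\medskip\noindent\emph{Step 3: the size of the signal.}
We claim that
\begin{equation}\label{eq:alpha}
\alpha=\eta\big(\bar\kappa/4+O(\epsilon)\big).
\end{equation}
For a unit vector $v$ of a cell, let $B(v)=\sum_i(\ket{\Phi_0}\bra{\emp,v})_{0i}$. For $i\ne j$, the partial inner product $\bra{\Phi_0}_{0j}\,\ket{\Phi_0}_{0i}$ is the map $P/d$ from cell $j$ to cell $i$. Expanding $B(v)^\dagger B(v)$ therefore gives
\[
\norm{B(v)}^2\le\ell+\ell^2/d\le2\ell .
\]
Let $K=\sum_{i=1}^\ell(I-\ket+\bra+)_i$ count the work cells that have left $\ket+$. We have $B_0=B(\emp)$. Since $P\ket+=0$, we also have $[K,B_0]=B(+)/\sqrt2$. So $A$ and $[K,A]$ both have norm $O(\beta\sqrt\ell)$, and
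\[
e^{-A}Ke^A=K+[K,A]+O(\beta^2\ell)
\]
in operator norm.

Each iteration starts with a probe in the state $\ket+$, independent of the work cells. The vector $\bra+_0\ket{\Phi_0}_{0i}$ has norm at most $d^{-1/2}$, so the expectation of $[K,A]$ at that moment is $O(\beta\ell/\sqrt d)$. Initially $K$ has expectation zero. Summing over iterations, we find for every $t$ that
\[
\bra{\Omega_{t,0}}K\ket{\Omega_{t,0}}=O(\eta+m\beta^2\ell)=O(\epsilon^2\ell).
\]
So, on average over $i$, work cell $i$ is within trace distance $O(\epsilon)$ of $\ket+$. Now $\langle+|\bar\psi\rangle\langle\emp|+\rangle=\bar\kappa/2$ and $\langle+|\psi\rangle\langle\emp|+\rangle=1/2$, which gives
\[
\bra{\Omega_{t,0}}B_1\ket{\Omega_{t,0}}=\frac\ell{\sqrt d}\big(\bar\kappa/4+O(\epsilon)\big).
\]
The same estimate holds for $\Omega_{t,u}$, because $\norm{\Omega_{t,u}-\Omega_{t,0}}\le\norm A=O(\epsilon\sqrt{\ell/m})=O(\epsilon)$ and $\norm{B_1}\le\ell/\sqrt d$. This proves Eq.~\eqref{eq:alpha}.

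\medskip\noindent\emph{Step 4: acceptance probability and cost.}
By Eq.~\eqref{eq:round}, a round which passes (d) acts on the span of $\ket{h_0}$ and $\ket{h_0+2}$ as the rotation
\[
\exp\big(\alpha\ket{h_0+2}\bra{h_0}-\bar\alpha\ket{h_0}\bra{h_0+2}\big),
\]
up to an error $O(\eta^2)$ in the unnormalized state. These errors add up to $O(R\eta^2)=O(\epsilon)$. The total angle is $R|\alpha|=\pi|\kappa|/2+O(\epsilon)$. So the test accepts with probability $\sin^2(\pi|\kappa|/2)+O(\epsilon)$.

Implement each of the $R\ell$ measurements in (c) by density matrix exponentiation, with error $\epsilon/(R\ell)$. This changes the acceptance probability by at most $\epsilon$. Now fix $\epsilon$ so that the total error is at most $\delta/2$. Then $R=\Theta((d/\ell^4)^{1/3})$, and the number of copies is
\[
3\ell+R(\ell+m)+O(R^2\ell^2)=O\big((d/\ell)^{2/3}\big).
\]
The memory consists of $O(\ell)$ cells and counters of $O(n)$ bits.

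It remains to count gates. All operations other than $G$ are built from shifts of cells, partial swaps and elementary arithmetic. The operator $B-B^\dagger$ is a linear combination, with coefficients of modulus $1/2$, of the $2\ell$ reflections about the states $(\ket{\emp,\emp}\pm i\ket\Phi)_{0i}/\sqrt2$. Each reflection takes $O(n)$ gates. The truncated Taylor series method~\cite{berry} thus implements $G$ to any error $2^{-O(n)}$ with $\mathrm{poly}(n,\ell)$ gates and $O(n\ell)$ qubits. We take this error small enough that all uses of $G$ together contribute at most $\delta/2$.
\end{proof}

\section{Discussion}

We have shown that the separation between SQ access and quantum state inputs in the real vector search problem is exponentially larger than counting copies reveals. With polynomial memory, SQ access solves the problem in constant time. Quantum algorithms with quantum state inputs take time $2^{2n/3}$, up to polynomial factors. Classical algorithms with measurement data need time $2^n/\mathrm{poly}(n)$. Theorem~\ref{thm:lower} can also be read without any restriction on memory: for every algorithm large enough to hold one input state, the product of its running time and its number of qubits is $\Omega(2^{2n/3})$.

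Two questions remain open. The bounds in Eq.~\eqref{eq:main} differ by up to a factor $n^{2/3}$, because the algorithm spends about $n$ qubits on each cell, and we do not know which side can be improved. Our results also concern copies of the states, as in~\cite{chm}. It would be interesting to find the optimal tradeoff when the algorithm can instead query a state preparation unitary and its inverse, as in~\cite{twz}.

\end{document}
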